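# Near-Global Optimality of Local Search in Sparse Kernel Regression with $\ell_q$-regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression with a coefficient-based $\ell_q$-penalty, $0\le q<1$, is a non-convex problem over a dictionary whose coherence tends to one. We show that it is nevertheless tractable for Matérn kernels of integer order on a torus of any fixed dimension. For every $\varepsilon>0$ there is a constant $b$ such that a coefficient sequence which cannot be improved by changing $b$ entries is globally optimal up to an $\varepsilon$-fraction of the penalty terms. This holds for all outputs and all regularization parameters, either on a well-separated subset of the sample or, under a bound on the coefficients, on the whole sample. It yields a polynomial-time approximation scheme, also for best subset selection. When the regression function has $\ell_q$-summable kernel coefficients, $0<q<1$, all these locally optimal points attain the minimax rate. The $\ell_1$-regularized estimator is polynomially slower under every choice of its parameter.

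**Keywords:** Learning Theory, Kernel Regression, $\ell_q$-regularization, Local Search, Soft Sparsity

## 1. Introduction and Main Results

A regression estimator is *sparse* when it combines few features. In kernel regression the features are the functions $K_t=K(\cdot,t)$, and sparsity is sought by penalizing their coefficients. Let $\rho$ be a distribution on $X\times[-M,M]$, $M\ge1$, with marginal $\rho_X$ and regression function $f_\rho$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample. We identify a coefficient sequence with the measure $c=\sum_tc_t\delta_t$, call its non-zero terms *atoms*, and write
$$Kc=\sum_tc_tK_t,\qquad P(c)=\sum_t|c_t|^q,$$
with the convention $0^0=0$. Given a set $V$ of centers and $\gamma>0$, the problem is to minimize
$$\mathscr T(c)=\mathscr E_{\mathbf z}(c)+\gamma P(c),\qquad \mathscr E_{\mathbf z}(c)=\frac1m\sum_{i=1}^m\big(y_i-Kc(x_i)\big)^2,\qquad \operatorname{supp}c\subset V.\tag{1}$$
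The case $q=1$ is the kernel Lasso, and $q=0$ is best subset selection.

Shi et al. (2019) observed that for $q<1$ learning theory analyzes global minimizers, whereas algorithms return local ones. They therefore studied local minimizers whose objective value is below that of the Lasso solution. The resulting rates are slower than their rates for $q=1$. They left open the case of *soft sparsity*, in which $f_\rho$ is a kernel expansion with $\ell_q$-summable coefficients. Two basic questions remain. Can (1) actually be solved? Does solving it give better predictions than the Lasso?

General theory is discouraging. For arbitrary design matrices the problem is NP-hard (Natarajan, 1995; Chen et al., 2014), and local minimizers can predict badly (Zhang et al., 2017). Guarantees for stationary points rest on restricted strong convexity (Loh and Wainwright, 2015), which fails here because neighboring features become collinear. Efficient methods for ill-conditioned designs use sparse matrices (Del Pia et al., 2020) or dependency graphs of small treewidth (Kelner et al., 2021). Work on $\ell_q$ kernel models gives rates and representer theorems for global minimizers (Lin et al., 2014; Wang et al., 2026), without a way to compute them.

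We answer both questions affirmatively for the following kernels.

**Assumption 1** *$X=\mathbb R^d/\mathbb Z^d$, and $\rho_X$ has a density $p$ bounded above and away from zero. Moreover $K(x,t)=\Phi(x-t)$, where $\Phi$ is real and $|\hat\Phi(\omega)|\asymp(1+|\omega|)^{-\tau}$ on $\mathbb Z^d$ for an integer $\tau>d$.*

**Assumption 2** *The density $p$ is continuous, and $|2\pi\omega|^\tau\hat\Phi(\omega)\to\kappa\ne0$ as $|\omega|\to\infty$.*

The kernel need not be symmetric or positive semi-definite. The periodized Matérn kernels with $2\nu\in\mathbb N$ meet both kernel conditions with $\tau=d+2\nu$, and they include the exponential kernel. The periodized Wendland functions of class $\mathscr C^2$ or smoother meet the first (Wendland, 2005, Theorem 10.35). Put
$$s=\tau-\frac d2,\qquad h=\Big(\frac{\log^2m}{m}\Big)^{1/d},\qquad \zeta=\gamma^{2/(2-q)},\qquad B=\frac{(\gamma h^{-2s})^{1/(2-q)}}{\log m}.$$
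Distances are measured in the maximum norm. We consider two sets of centers: the whole sample $V_1=\{x_i\}_{i=1}^m$, and a maximal $h/2$-separated subset $V_0$ chosen from the inputs alone. With high probability $|V_0|\asymp m/\log^2m$.

Ordinary local minimality is too weak for our purpose, since $c=0$ is always a local minimizer. We use a block version, in the spirit of Beck and Eldar (2013) and Hazimeh and Mazumder (2020).

**Definition 1** *A sequence $c$ supported in $V$ is $b$-stable if deleting one atom never decreases $\mathscr T$, and $\mathscr T(c)\le\mathscr T(c+w)+\zeta/b$ for every $w$ supported in $V$ with at most $b$ atoms. Let $\mathcal S_b(V_0)$ be the set of all $b$-stable points on $V_0$. Let $\mathcal S_b(V_1)$ be the set of $b$-stable points on $V_1$ with $\|c\|_\infty\le B$.*

Global minimizers are $b$-stable. For fixed $b$, a $b$-stable point can be found in polynomial time (Proposition 5). Our main result says that all such points are nearly equally good.

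**Theorem 2** *Let $0\le q<1$ and let Assumption 1 hold. For all large $m$ there is an event, determined by the inputs and of probability at least $1-1/m$, on which the following holds for all outputs $y\in\mathbb R^m$, all $\gamma>0$, $V\in\{V_0,V_1\}$ and all $c,c'\in\mathcal S_b(V)$.*

*(i) Under Assumption 2, for every $\varepsilon>0$, if $b\ge b_\varepsilon$ and $m\ge m_\varepsilon$, then*
$$|\mathscr T(c)-\mathscr T(c')|\le\varepsilon\gamma\big(P(c)+P(c')\big).\tag{2}$$

*(ii) Without Assumption 2, if $q>0$, $b\ge b_0$ and $m\ge m_0$, then*
$$\mathscr E_{\mathbf z}(c)+\frac q2\gamma P(c)\le\mathscr E_{\mathbf z}(c')+C\gamma P(c').\tag{3}$$

*The constants depend only on $d,q,\Phi,\rho_X$ and, where indicated, on $\varepsilon$.*

On $V_0$, inequality (2) with $\varepsilon<1$ gives $\mathscr T(c)\le\frac{1+\varepsilon}{1-\varepsilon}\min\mathscr T$. Local search is thus a polynomial-time approximation scheme. We know of no earlier one for a kernel dictionary in dimension $d\ge2$. The error in (2) involves only the penalty and not the noise in $\mathscr E_{\mathbf z}$, which makes it statistically useful.

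On $V_1$, the coefficient bound is automatic when $q>0$, $\mathscr T(c)\le M^2$ and $\gamma\ge M^2h^{qs}\log m$. If $qs>d$, this covers every $\gamma\ge1/m$ for large $m$. Under soft sparsity, the bound holds for the points of interest for every $q\in(0,1)$, as the next theorem shows. For $0<q\le1$ let
$$\mathscr F_q(R)=\Big\{K\mu:\ \mu=\sum_{j\ge1}\mu_j\delta_{t_j},\ t_j\in X,\ \|\mu\|_q\le R\Big\},\qquad N_q=m^{\frac{qd}{2d+2qs}}.$$
The points $t_j$ need not be separated or belong to the sample.

**Theorem 3** *Let $0<q<1$, let Assumption 1 hold, and let $f_\rho\in\mathscr F_q(R)$. Take $\gamma=N_q/m$, $b\ge b_0$ and $m$ large. With confidence $1-3/m$, every $c\in\mathcal S_b(V_0)\cup\mathcal S_b(V_1)$ satisfies*
$$\|Kc-f_\rho\|_\rho^2+\|Kc-f_\rho\|_m^2\le C\frac{N_q}m,\qquad\|c\|_0\le CN_q.\tag{4}$$
*Here $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$, $\|\cdot\|_m$ is its empirical version, and $C$ depends only on $d,q,\Phi,\rho_X,M,R$. Moreover, $\mathcal S_b(V_1)$ contains every $b$-stable point on $V_1$ whose objective value is at most that of some element of $\mathcal S_b(V_0)$. In particular it contains all global minimizers on $V_1$.*

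Hence, under Assumption 2, searching first on $V_0$ and then on $V_1$ solves the unconstrained full-sample problem to the accuracy (2).

**Theorem 4** *Let $0<q<1$ and $R>0$, and fix $K$ and $\rho_X$ satisfying Assumption 1.*

*(i) For every estimator $\hat f$, the supremum of $\mathbb E\|\hat f-f_\rho\|_\rho^2$ over all $\rho$ with $f_\rho\in\mathscr F_q(R)$ is at least a constant times $N_q/m$.*

*(ii) For each large $m$ there is a $\rho$, whose regression function lies in $\mathscr F_q(R)$ and has at most $\binom{\tau-1+d}{d}+1$ atoms, with the following property. With probability tending to one, for $V\in\{V_0,V_1\}$ and simultaneously for all $\gamma_1\ge0$, every minimizer $\hat c$ of $\mathscr E_{\mathbf z}(c)+\gamma_1\|c\|_1$ on $V$ satisfies*
$$\|K\hat c-f_\rho\|_m^2\ge C^{-1}N_1/m.$$
*For $V=V_0$ the same bound holds in $\|\cdot\|_\rho$.*

For example, take the exponential kernel with $d=2$ and $q=1/2$. Local search attains $m^{-5/6}$, while the best-tuned Lasso cannot beat $m^{-3/4}$.

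The rate $N_1/m$ corresponds to the entropy bound for the entire $\ell_1$-hull (Shi et al., 2019; Siegel and Xu, 2024). The exponent of $N_q/m$ is the one suggested by wavelet shrinkage (Donoho and Johnstone, 1998) and by nonlinear kernel approximation (DeVore and Ron, 2010). What is new is that computable solutions of (1) attain it. For finite dictionaries see Raskutti et al. (2011). For related failures of $\ell_1$ methods see Fan and Guan (2018) and Kelner et al. (2021).

The plan of the proof comes from the analysis of local search in computational geometry (Mustafa and Ray, 2010; Chan and Har-Peled, 2012; Cohen-Addad et al., 2019). One divides space into small regions and exchanges $c$ for $c'$ in one region at a time. A plain exchange fails for (1), because $K(c'-c)$ is small only through cancellations, and cutting destroys them. We repair each cut with a few new atoms, which gives a stable splitting in the sense of subspace correction methods (Xu, 1992). Concavity of the penalty pays for the repairs, since atoms of a stable point can be crowded only where some of them are large.

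Our results have limits. The proofs need a domain without boundary and a kernel of finite integer order. The block size $b_\varepsilon$ is large, so the algorithm is polynomial but not practical as it stands. We do not know whether the coefficient bound on $V_1$ can be dropped for arbitrary outputs.

Section 2 gives the algorithm and the basic estimates. Section 3 proves Theorem 2. Sections 4 and 5 prove Theorems 3 and 4. Four lemmas are proved in the Appendix.

## 2. Preliminaries

Throughout, $m$ is large. The constants in $\lesssim$, $\asymp$ and $C$ depend only on $d,q,\Phi,\rho_X$, and in the statistical statements also on $M$ and $R$.

### 2.1. Minimizing sequences

**Proposition 5** *Fix $b$. From any starting point $c^0$, a $b$-stable point $c$ with $\mathscr T(c)\le\mathscr T(c^0)$ can be found with a number of arithmetic operations and evaluations of $\mathscr T$ that is polynomial in $m$, $1/\gamma$ and $\mathscr T(c^0)$.*

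**Proof.** Delete an atom whenever this decreases $\mathscr T$. Otherwise compute the best change of $b$ coordinates to accuracy $\zeta/(2b)$. Perform it if it gains at least $\zeta/(2b)$, and stop if it does not. The final point is $b$-stable. There are at most $2b\mathscr T(c^0)/\zeta$ block moves. Each adds at most $b$ atoms, which also bounds the number of deletions.

There are at most $m^b$ blocks. For $q=0$, a block requires $2^b$ least-square fits. For $q>0$, the relevant coefficients are bounded by $(\mathscr T(c^0)/\gamma)^{1/q}$, and $\mathscr T$ is Hölder continuous there with a polynomially bounded constant. A grid of polynomial size therefore suffices. ■

### 2.2. Comparison of norms

Let $H^r$ be the periodic Sobolev space of order $r$, and write $\|\cdot\|_{-\tau}$ for the norm of $H^{-\tau}$. Assumption 1 gives $\|Kw\|_\rho\asymp\|w\|_{-\tau}$. We write $w(u)=\int u\,dw$.

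Let $\Pi$ be the space of polynomials of degree less than $\tau$, and let $D=\dim\Pi$. If $w$ is supported in a cube $Q$ of side $H\le1/2$ and annihilates $\Pi$, the Bramble–Hilbert lemma gives
$$|w(u)|\lesssim H^s\|w\|_1\|\nabla^\tau u\|_{L^2(Q)}.\tag{5}$$
Perturbing a fixed unisolvent configuration shows that there is $C_0\ge4$ with the following property. If $V$ is $h$-dense, every cube $Q$ of side $H\in[C_0h,1/2]$ contains $D$ *nodes* from $V$ whose Lagrange polynomials are bounded on $Q$ by a constant. The associated interpolation operator $I_Q$ onto $\Pi$ satisfies
$$\sum_{j=0}^\tau H^{j-\tau}\|\nabla^j(u-I_Qu)\|_{L^2(\frac32Q)}\lesssim\|\nabla^\tau u\|_{L^2(\frac32Q)},\tag{6}$$
where $\lambda Q$ denotes the concentric dilate.

To pass to the empirical norm, define
$$\|w\|_h^2=\sum_\omega\frac{(1+h|\omega|)^\tau}{(1+|\omega|)^{2\tau}}|\hat w(\omega)|^2,\qquad[w]^2=h^{2s}\sum_I|w|(I)^2,$$
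where $I$ runs over the dyadic cubes with side in $(h/2,h]$.

**Lemma 6** *With probability at least $1-1/m$, the set $V_0$ is $h$-dense and the following holds with $\epsilon_m=C/\sqrt{\log m}$.*

*(a) $\big|\|Kw\|_m^2-\|Kw\|_\rho^2\big|\le\epsilon_m\|w\|_h^2$ for all $w\in H^{-\tau/2}$. In particular $\|Kw\|_m\lesssim\|w\|_h$.*

*(b) Every finite signed measure satisfies $\|w\|_h\lesssim\|w\|_{-\tau}+[w]$ and $\|w\|_h\lesssim\|Kw\|_m+[w]$.*

*(c) If $w$ is supported in $V_0$, then $h^s\|w\|_2\lesssim\|w\|_{-\tau}\asymp\|w\|_h\asymp\|Kw\|_m$.*

*(d) If $w$ is as in (5) and $H\ge h$, then $\|w\|_h\lesssim H^s\|w\|_1$.*

This is the event of Theorem 2, and we work on it from now on.

We also need a norm that is additive over regions. Let $\varpi=1/(\kappa^2p)$ under Assumption 2, and $\varpi=1$ otherwise. For $\Omega\subset X$ put
$$(u,v)_\Omega=\int_\Omega(\nabla^\tau u\cdot\nabla^\tau v+uv)\,\varpi\,dx,\qquad\|u\|_\Omega^2=(u,u)_\Omega,$$
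where $\nabla^\tau u$ is the full tensor of derivatives of order $\tau$. Define
$$\|w\|_*=\sup_{\|u\|_X\le1}|w(u)|\asymp\|w\|_{-\tau},\qquad\|w\|_\flat=\sup_{t\in X}|\langle Kw,K_t\rangle_\rho|.$$

**Lemma 7** *Under Assumptions 1 and 2, for every $L\ge1$ there is $A_L$ such that, for all $w\in H^{-\tau}$,*
$$\big|\|Kw\|_\rho^2-\|w\|_*^2\big|\le L^{-1}\|w\|_{-\tau}^2+A_L\|w\|_\flat^2.$$

### 2.3. Sparseness of stable points

With $\eta_c(t)=\langle y-Kc,K_t\rangle_m$, we have
$$\mathscr E_{\mathbf z}(c+w)-\mathscr E_{\mathbf z}(c)=-2w(\eta_c)+\|Kw\|_m^2.\tag{7}$$
The critical size of a coefficient at scale $H$ is
$$a(H)=(\gamma H^{-2s})^{1/(2-q)},\qquad\text{so that}\quad\gamma a(H)^q=H^{2s}a(H)^2\ge\zeta\quad(H\le1).$$
The next lemma applies the second-order argument of Chen et al. (2010) and Shi et al. (2019) along directions with vanishing moments.

**Lemma 8** *There is $c_1>0$ such that, for large $b$, every $b$-stable $c$ has the following properties.*

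*(a) $|\eta_c|\lesssim\sqrt\zeta$ on $V$, and $\gamma|c_t|^q\gtrsim\zeta$ for every atom.*

*(b) A cube of side $H\in[h,1/2]$ contains at most $D$ atoms with $|c_t|\le c_1a(H)$. Consequently $\|c\|_0\lesssim H^{-d}+P(c)/a(H)^q$.*

**Proof.** The moves $w=\pm\sqrt\zeta\,\delta_t$ and (7) give the bound on $\eta_c$. For $q>0$, deleting an atom gives $x^q\lesssim x+x^2$ with $x=|c_t|/\sqrt\zeta$, so $x\gtrsim1$. For $q=0$ we have $\gamma=\zeta$. This proves (a).

Suppose the cube contains $D+1$ such atoms. Choose numbers $\theta_t$ with $\max|\theta_t|=1$ so that $w=\sum\theta_tc_t\delta_t$, summed over these atoms, annihilates $\Pi$. Stability under $\pm w$ and Lemma 6 give
$$-\frac{2\zeta}b\le CH^{2s}\sum_t\theta_t^2c_t^2-\gamma\sum_t|c_t|^q\big(2-|1+\theta_t|^q-|1-\theta_t|^q\big).$$
Here $H^{2s}c_t^2\le c_1^{2-q}\gamma|c_t|^q$. For $q>0$ the bracket is at least $q(1-q)\theta_t^2$. For $q=0$ it is non-negative and equals $1$ when $|\theta_t|=1$. For small $c_1$, part (a) shows that the right side is at most $-\zeta/C$. This is impossible for large $b$. ■

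## 3. Global optimality of stable points

Fix distinct $c,c'\in\mathcal S_b(V)$ and put
$$\Delta=c'-c,\qquad S=\operatorname{supp}c\cup\operatorname{supp}c',\qquad\Lambda=\|\Delta\|_{-\tau}^2+\gamma P(c)+\gamma P(c').$$
There is a constant $n_0\ge2D$ such that every cube of side $6C_0h$ contains at most $n_0$ points of $S$. On $V_0$ this follows from separation. On $V_1$ it follows from Lemma 8(b), since $B\le c_1a(6C_0h)$. Furthermore,
$$\zeta|S|\lesssim\Lambda,\qquad h^{2s}\|\Delta\|_2^2\lesssim\Lambda,\qquad\|\Delta\|_h^2\lesssim\Lambda.\tag{8}$$
The first bound is Lemma 8(a). The second follows on $V_0$ from Lemma 6(c), and on $V_1$ from
$$h^{2s}\|c\|_2^2\le h^{2s}B^{2-q}P(c)\le\gamma P(c).\tag{9}$$
The third then follows from Lemma 6(b).

### 3.1. Splitting the difference into sparse pieces

**Proposition 9** *Let $L\ge2$ be an integer and let $\sigma>0$. Suppose that $b$ and $m$ are large in terms of $L$ and $\sigma$, and that $|S|>b$. Then*
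$$\Delta=\sum_\Gamma w_\Gamma,\qquad w_\Gamma=\varphi_\Gamma\Delta+v_\Gamma,$$
*where the $\varphi_\Gamma\ge0$ form a partition of unity with bounded overlap, the $v_\Gamma$ are supported in $V$, and the following holds.*

*(a) There are $\lesssim\Lambda/\zeta$ pieces, and each has at most $b$ atoms.*

*(b) If $S'$ is the set of points of $S$ at which no $\varphi_\Gamma$ equals one, then*
$$\gamma\sum_\Gamma P(v_\Gamma)+\gamma\sum_{t\in S'}\big(|c_t|^q+|c_t'|^q\big)\lesssim\Lambda/L.$$

*(c) $\sum_\Gamma\|w_\Gamma\|_*^2\le\|\Delta\|_*^2+C\Lambda/\sqrt L$ and $\sum_\Gamma\|w_\Gamma\|_h^2\lesssim\Lambda$.*

*(d) $\sum_\Gamma\|w_\Gamma\|_\flat^2\le\sigma\Lambda$.*

*The overlap and the implied constants do not depend on $L$ or $\sigma$.*

The proof uses a Whitney decomposition adapted to $S$. Let $j_0\ge2L$ be an integer, to be chosen in terms of $L$ and $\sigma$. Starting from $X$, subdivide a dyadic cube $Q$ whenever its side $H_Q$ exceeds $2^{-j_0}$ or $3Q$ contains more than $n_0$ points of $S$. Call the final cubes *leaves*. They partition $X$, their sides lie in $[C_0h,2^{-j_0}]$, and each contains at most $n_0$ points of $S$.

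Write $Q\sim Q'$ if the closures of two leaves meet, and say that the leaves *touch*. In that case $H_{Q'}\ge H_Q/2$. Otherwise the triple of the parent of $Q'$ would lie in $3Q$, and $Q$ would have been subdivided. So each leaf touches boundedly many others, and the union $Q^*$ of the leaves touching $Q$ covers the interior of $2Q$.

When the leaves are divided into parts, a *boundary leaf* is one that touches a leaf of another part.

**Lemma 10** *Given non-negative weights on the leaves, there is a division into parts with the following properties, where $C_L$ does not depend on $j_0$, $S$ or the weights.*

*(a) Each part has at most $C_L$ points of $S$, at most $C_L$ boundary leaves, and volume at most $C_L2^{-j_0d}$.*

*(b) The boundary leaves carry at most a fraction $C/L$ of the total weight.*

*(c) There are at most $(|S|+2^{j_0d})/L$ boundary leaves.*

**Proof** [Proof of Proposition 9]. Let $G\in H^\tau$ represent $\Delta$, so that $\Delta(u)=(G,u)_X$ and $\|G\|_X=\|\Delta\|_*$. Put $e_Q=\|G\|_{Q^*}$. Then $\sum_Qe_Q^2\lesssim\Lambda$.

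*Choice of the parts.* We first show that for $q>0$,
$$\sum_Q\gamma a(H_Q)^q\lesssim\Lambda.\tag{10}$$
The leaves of side $2^{-j_0}$ contribute $C(j_0)\zeta$, which is at most $\Lambda$ for large $b$ by (8). For any smaller leaf $Q$, the triple of its parent contains more than $2D$ points of $S$. By Lemma 8(b), one of them carries an atom of $c$ or $c'$ of size $\gtrsim a(H_Q)$. Charge $Q$ to that atom. An atom of size $x$ is charged boundedly often at each dyadic scale, and only at scales with $a(H)\lesssim x$. The numbers $a(H)^q$ form a geometric sequence, so its total charge is $\lesssim\gamma x^q$. This proves (10).

Apply Lemma 10 with the weights $e_Q^2+\gamma P(c|_Q)+\gamma P(c'|_Q)$, adding $\gamma a(H_Q)^q$ when $q>0$. We obtain
$$\sum_{Q\text{ boundary}}\Big(e_Q^2+\gamma P(c|_Q)+\gamma P(c'|_Q)+\gamma a(H_Q)^q\Big)\lesssim\Lambda/L.\tag{11}$$
For $q=0$ the last term is controlled by Lemma 10(c), once $b\ge2^{j_0d}$.

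*Definition of the pieces.* Take a smooth partition of unity $\varphi_Q\ge0$, with $\varphi_Q$ supported in $\frac32Q$ and $|\nabla^j\varphi_Q|\lesssim H_Q^{-j}$ for $j\le\tau$. For a part $\Gamma$, let $\Omega_\Gamma$ be the union of its leaves and let $\varphi_\Gamma=\sum_{Q\in\Gamma}\varphi_Q$. Let $\sum'$ denote summation over the pairs $Q\sim Q'$ with $Q\in\Gamma$ and $Q'\notin\Gamma$. Since the pairs inside $\Gamma$ cancel,
$$\Delta(\varphi_\Gamma u)=(G,u)_{\Omega_\Gamma}+{\sum}'\big[(G,\varphi_Qu)_{Q'}-(G,\varphi_{Q'}u)_Q\big].$$
Define
$$v_\Gamma(u)=-{\sum}'\big[(G,\varphi_QI_Qu)_{Q'}-(G,\varphi_{Q'}I_{Q'}u)_Q\big].$$
This is a measure on the nodes of boundary leaves. The bracket is antisymmetric in $Q$ and $Q'$, so $\sum_\Gamma v_\Gamma=0$ and $\sum_\Gamma w_\Gamma=\Delta$. With $r_Qu=\varphi_Q(u-I_Qu)$ we have
$$w_\Gamma(u)=(G,u)_{\Omega_\Gamma}+{\sum}'\big[(G,r_Qu)_{Q'}-(G,r_{Q'}u)_Q\big].\tag{12}$$

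*Parts (a) and (b).* By Lemma 10(a), each piece has $\lesssim C_L$ atoms. If there are several parts, each contains a boundary leaf, so (11) bounds their number. This gives (a).

A pair $Q\sim Q'$ contributes $2D$ coefficients to $v_\Gamma$. Each has size $\lesssim e_QH_Q^{-s}$, because $\|\varphi_Q\ell\|_X\lesssim H_Q^{-s}$ for a Lagrange polynomial $\ell$. Distinguishing whether $e_QH_Q^{-s}$ exceeds $a(H_Q)$, we find
$$\gamma(e_QH_Q^{-s})^q\le e_Q^2+\gamma a(H_Q)^q.$$
Also, $S'$ lies in the boundary leaves. So (b) follows from (11).

*Part (c).* By (6), $\|r_Qu\|_X\lesssim\|u\|_{Q^*}$. Identity (12) and the Cauchy–Schwarz inequality give
$$\|w_\Gamma\|_*\le\|G\|_{\Omega_\Gamma}+C\Big(\sum_{Q\in\Gamma\text{ boundary}}e_Q^2\Big)^{1/2}.$$
Since $\sum_\Gamma\|G\|_{\Omega_\Gamma}^2=\|\Delta\|_*^2$, the first bound follows from (11). Each cube $I$ in the definition of $[\,\cdot\,]$ lies in one leaf, so it holds at most $n_0+D$ atoms of $w_\Gamma$. Hence
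$$\sum_\Gamma[w_\Gamma]^2\lesssim h^{2s}\|\Delta\|_2^2+\sum_Q(h/H_Q)^{2s}e_Q^2\lesssim\Lambda,$$
and Lemma 6(b) gives the second bound.

*Part (d).* Write $\langle Kw,K_t\rangle_\rho=w(u_t)$ with $u_t\in H^\tau$. The map $t\mapsto K_t$ is continuous into $L^2$, so $\{u_t\}$ is compact in $H^\tau$. Therefore $\sup_t\|u_t\|_\Omega\to0$ uniformly as the volume of $\Omega$ tends to zero. By (12),
$$\|w_\Gamma\|_\flat^2\lesssim\sum_{Q\in\Gamma}e_Q^2\ \sup_t\|u_t\|_{\Omega_\Gamma'}^2,$$
where $\Omega_\Gamma'$ consists of the leaves within two touching steps of $\Gamma$. Its volume is $\lesssim C_L2^{-j_0d}$. Choosing $j_0$ large gives (d). ■

### 3.2. Summing the stability inequalities

**Proof** [Proof of Theorem 2]. Take $b\ge L$. If $|S|>b$, use Proposition 9. If $|S|\le b$, use the single piece $w=\Delta$, which satisfies (a)–(c) by (8).

For $\theta\in(0,1]$, apply the stability of $c$ to each move $\theta w_\Gamma$, sum over $\Gamma$ and divide by $\theta$. By (7), $2\Delta(\eta_c)=\mathscr E_{\mathbf z}(c)-\mathscr E_{\mathbf z}(c')+\|K\Delta\|_m^2$. Using Proposition 9 and Lemma 6(a), we get
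$$\begin{aligned}\mathscr E_{\mathbf z}(c)-\mathscr E_{\mathbf z}(c')+\|K\Delta\|_\rho^2\le{}&\theta\sum_\Gamma\|Kw_\Gamma\|_\rho^2+\frac\gamma\theta\sum_\Gamma\big(P(c+\theta\varphi_\Gamma\Delta)-P(c)\big)\\&+C\Big(\frac1{\theta L}+\epsilon_m\Big)\Lambda.\end{aligned}\tag{13}$$

*Short steps.* For $0<\lambda\le1$ we have $|(1-\lambda)c_t+\lambda c_t'|^q\le(1-q\lambda)|c_t|^q+|c_t'|^q$. By bounded overlap, the second sum in (13) is at most $-q\theta P(c)+CP(c')$. The first sum is $\lesssim\|\Delta\|_{-\tau}^2+\Lambda/\sqrt L$. Fixing $\theta$ small gives
$$\mathscr E_{\mathbf z}(c)-\mathscr E_{\mathbf z}(c')+C^{-1}\|\Delta\|_{-\tau}^2+q\gamma P(c)\le C\gamma P(c')+C(L^{-1/2}+\epsilon_m)\Lambda.\tag{14}$$
For $q>0$ and large $L$ and $m$, the last term is absorbed, which proves (ii). For every $q\ge0$, adding (14) to the same inequality with $c$ and $c'$ exchanged gives
$$\Lambda\lesssim\gamma\big(P(c)+P(c')\big).\tag{15}$$

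*Full steps.* Now let Assumption 2 hold. If $|S|\le b$, stability gives $\mathscr T(c)-\mathscr T(c')\le\zeta/b\lesssim\Lambda/b$. Otherwise take $\theta=1$ in (13). Each $t\in S\setminus S'$ contributes exactly $|c_t'|^q-|c_t|^q$ to the second sum, and Proposition 9(b) controls $S'$. Lemma 7 and Proposition 9(c),(d) then give
$$\mathscr T(c)-\mathscr T(c')\le C(L^{-1/2}+\epsilon_m)\Lambda+A_L\big(\sigma\Lambda+\|\Delta\|_\flat^2\big).$$

It remains to bound $\|\Delta\|_\flat$. For $t\in V$, Lemma 8(a) gives
$$|\langle K\Delta,K_t\rangle_m|=|\eta_c(t)-\eta_{c'}(t)|\lesssim\sqrt\zeta.$$
By polarization in Lemma 6(a), passing to $\langle\cdot,\cdot\rangle_\rho$ costs at most $\epsilon_m\|\Delta\|_h\|\delta_t\|_h\lesssim\epsilon_m\sqrt\Lambda$. Since $V$ is $h$-dense and $\Phi$ is uniformly continuous, passing to all $t\in X$ costs $o(1)\sqrt\Lambda$ as $m\to\infty$. By (8), $\|\Delta\|_\flat^2\lesssim(1/b+o(1))\Lambda$.

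Choose first $L$, then $\sigma$, and then $b$ and $m$. This makes $\mathscr T(c)-\mathscr T(c')$ at most an arbitrarily small multiple of $\Lambda$. Inequality (15) and symmetry prove (i). ■

## 4. Convergence analysis under soft sparsity

Let $\xi_i=y_i-f_\rho(x_i)$. Given the inputs, these variables are independent, centered and bounded by $2M$. We use the following form of Theorem 6.10 of Boucheron et al. (2013): if $F$ is convex and $1$-Lipschitz, then, conditionally on the inputs,
$$\mathbb P\{F(\xi)>\mathbb EF(\xi)+t\}\le e^{-t^2/(32M^2)}.\tag{16}$$

**Lemma 11** *Let $0<q\le1$, $\beta=q/(2-q)$ and $1\le n\le h^{-d}$. With conditional probability at least $1-e^{-n}$, every atomic measure $w$ with $\|w\|_q<\infty$ satisfies*
$$\sqrt m\,|\langle\xi,Kw\rangle_m|\lesssim\sqrt n\,\|w\|_h+\big(n^{-s/d}\|w\|_q\big)^\beta\|w\|_h^{1-\beta}.$$

**Proof** [Proof of Theorem 3]. Write $N=N_q$ and $f_\rho=K\mu$. Note that $m=N^{2/q+2s/d}$, and that $h^{2s}=o(1/m)$ because $2s>d$. Choose cubes $Q_j\ni t_j$ of side $C_0h$ with nodes in $V_0$, and define $c^\circ(u)=\sum_j\mu_j(I_{Q_j}u)(t_j)$. By Lemma 6(d),
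$$P(c^\circ)\lesssim1,\qquad\|c^\circ-\mu\|_h\lesssim h^s.\tag{17}$$
For any $c$, put $w=c-c^\circ$. Expanding the square gives
$$\tfrac12\|Kw\|_m^2\le\mathscr E_{\mathbf z}(c)-\mathscr E_{\mathbf z}(c^\circ)+2\langle\xi,Kw\rangle_m+C\gamma.\tag{18}$$
If $c$ is $b$-stable and $1\le\lambda\le h^{-d}/N$, Lemma 8(b) with $H=(\lambda N)^{-1/d}$ gives
$$\|c\|_0\lesssim N\Big(\lambda+\lambda^{-\frac{2sq}{d(2-q)}}P(c)\Big).\tag{19}$$

*Step 1.* Suppose that $c\in\mathcal S_b(V)$ satisfies
$$\mathscr E_{\mathbf z}(c)+\tfrac q2\gamma P(c)\le\mathscr E_{\mathbf z}(c^\circ)+C\gamma.\tag{20}$$
We claim that $P(c)\lesssim1$ and that (4) holds.

We have $\|w\|_h^2\lesssim\|Kw\|_m^2+\gamma P(c)+\gamma$. On $V_0$ this follows from Lemma 6(c). On $V_1$ it follows from Lemma 6(b), since $[c]^2\lesssim\gamma P(c)$ by (9) and $[c^\circ]\lesssim h^s$. So (18) and (20) yield
$$\|w\|_h^2+\gamma P(w)\lesssim|\langle\xi,Kw\rangle_m|+\gamma.$$
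For any $\alpha>0$, Lemma 11 and Young's inequality give
$$|\langle\xi,Kw\rangle_m|\le\alpha\|w\|_h^2+C_\alpha\Big(\frac nm+\Big(\frac Nn\Big)^{sq/d}\gamma P(w)\Big).$$
Take $\alpha$ small and then $n$ a large multiple of $N$. We obtain $\|w\|_h^2+\gamma P(w)\lesssim\gamma$. The claim follows from (17) and from (19) with $\lambda=1$.

*Step 2.* Let $c^*$ be a global minimizer on $V$, and suppose that $c^*\in\mathcal S_b(V)$. Since $\mathscr T(c^*)\le\mathscr T(c^\circ)$, it satisfies (20), and so $P(c^*)\lesssim1$. By (3) with $c'=c^*$, every $c\in\mathcal S_b(V)$ satisfies (20). Hence it satisfies (4) and
$$\mathscr T(c)\le\mathscr E_{\mathbf z}(c^\circ)+C\gamma.\tag{21}$$
This settles the case $V=V_0$.

*Step 3.* It remains to show that every $b$-stable $c$ on $V_1$ satisfying (21) has $\|c\|_\infty\le B$. This gives the last assertion of the theorem, and Step 2 then applies to $V_1$.

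For a set of $k$ centers, project $\xi$ in $\mathbb R^m$ onto the span of the corresponding features and $Kc^\circ$. The Euclidean norm of the projection has mean $\lesssim\sqrt{k+1}$. There are at most $m^k$ such sets. By (16) and a union bound, with probability at least $1-1/m$, all $c$ on $V_1$ satisfy
$$|\langle\xi,Kw\rangle_m|\lesssim\|Kw\|_m\sqrt{(\|c\|_0+1)\log m/m}.$$
Now (18) and (21) give $P(c)\lesssim1+\|c\|_0\log m/N$. Insert (19), with $\lambda$ a sufficiently large power of $\log m$. Then $P(c)$, and therefore $\|c\|_\infty$, is at most a power of $\log m$. On the other hand, $B\ge N^{1/(2-q)}/\log m$.

The three exceptional events have total probability at most $2/m+e^{-n}\le3/m$. ■

## 5. Lower bounds

Let $V$ be $h$-dense, and let $H\in[4C_0h,1/4]$ be dyadic. In each dyadic cube $Q$ of side $H$, take a corner subcube $Q^-$ of side $H/4$ and a point $t_Q\in V$ within distance $h$ of the center. Put
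$$w_Q(u)=u(t_Q)-(I_{Q^-}u)(t_Q).$$
This measure has at most $D+1$ atoms of bounded size, and it annihilates $\Pi$. There is a bump function $u_Q$ supported in $Q\setminus Q^-$ with $u_Q(t_Q)=\|u_Q\|_\infty=1$ and $\|u_Q\|_X\lesssim H^{-s}$. Using (5) for the upper bound and testing against $\sum\beta_Qu_Q$ for the lower bound, we get
$$\Big\|\sum_Q\beta_Qw_Q\Big\|_{-\tau}^2\asymp H^{2s}\sum_Q\beta_Q^2.\tag{22}$$
In both parts below, $y$ takes the values $\pm M$ and has conditional mean $f_\rho$, with $|f_\rho|\le M/2$.

**Proof** [Proof of Theorem 4]. (i) Take $V=X$ and $n=H^{-d}\asymp N_q$. For $\beta\in\{0,1\}^n$ put $f_\beta=\alpha n^{-1/q}\sum_Q\beta_QKw_Q$. For a small constant $\alpha$, we have $f_\beta\in\mathscr F_q(R)$ and $|f_\beta|\le M/2$. By (22),
$$\|f_\beta-f_{\beta'}\|_\rho^2\asymp\alpha^2\|\beta-\beta'\|_1/m.$$
The Kullback–Leibler divergence between any two sample laws is therefore $\lesssim\alpha^2n$. The Varshamov–Gilbert bound gives $2^{n/8}$ vectors at mutual Hamming distance at least $n/8$. Fano's inequality now proves (i); see Tsybakov (2009, Lemma 2.9 and Theorem 2.5).

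(ii) Let $r=\sqrt{N_1/m}$, so that $h^s=o(r)$. Take $V=X$, one cube $Q_0$ of side $H$ with $H^s\asymp r$, and $\mu=\alpha w_{Q_0}$ with a small constant $\alpha$. Then $f_\rho=K\mu\in\mathscr F_q(R)$, and $\|f_\rho\|_m\lesssim r$ by Lemma 6. Put $w=\hat c-\mu$ and $e=\|Kw\|_m$. The optimality conditions of the Lasso imply
$$|\langle\xi-Kw,K_t\rangle_m|\le\frac{\gamma_1}2\quad(t\in V_0),\qquad\langle\xi-Kw,K\hat c\rangle_m=\frac{\gamma_1}2\|\hat c\|_1.\tag{23}$$

*A small parameter fits the noise.* Use the construction above on $V_0$, with side $H_1\asymp N_1^{-1/d}$. Then $H_1^s\asymp\sqrt{N_1}\,r$. Let $g_Q=H_1^{-s}Kw_Q$. By (22) and Lemma 6(c), the empirical Gram matrix of the $g_Q$ has eigenvalues $\asymp1$.

So $Y=\sum_Q\langle\xi,g_Q\rangle_m^2$ is a quadratic form in $\xi$ with $\asymp N_1$ non-zero eigenvalues, each $\asymp1/m$. Its conditional mean is $\gtrsim r^2$ and its conditional variance is $\lesssim N_1/m^2$. Hence $Y\gtrsim r^2$ with probability tending to one. The first condition in (23) gives
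$$r\lesssim\sqrt Y\lesssim e+\gamma_1/r.$$
Thus, for some constant $c_0>0$, either $e\ge c_0r$ or $\gamma_1\ge c_0r^2$.

*A large parameter shrinks the signal.* Suppose that $\gamma_1\ge c_0r^2$. By Lemma 6(b), $\|w\|_h\lesssim e+o(r)(1+\|\hat c\|_1)$. Also,
$$\alpha=\mu(u_{Q_0})\le\|\hat c\|_1+C\|w\|_h/r.$$
So either $e\gtrsim r$ or $\|\hat c\|_1\ge\alpha/2$. Assume the latter, which implies $\|w\|_1\lesssim\|\hat c\|_1$. The second condition in (23) gives
$$\tfrac12c_0r^2\|\hat c\|_1\le\langle\xi,f_\rho\rangle_m+\langle\xi,Kw\rangle_m+Cre.$$
The first term on the right has conditional standard deviation $\lesssim r/\sqrt m=o(r^2)$. To the second we apply Lemma 11 with $q=1$ and $n=AN_1$. With probability tending to one,
$$\tfrac12c_0r^2\|\hat c\|_1\le C\sqrt A\,re+\big(CA^{-s/d}+o(1)\big)r^2\|\hat c\|_1.$$
A large constant $A$ gives $e\gtrsim r$. None of the events used depends on $\gamma_1$.

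Finally, on $V_0$, Lemma 6(c) applied to $\hat c-c^\circ$ and (17) give $e\lesssim\|K\hat c-f_\rho\|_\rho+h^s$. This proves the last assertion. ■

## 6. Conclusion

For periodic Matérn kernels of integer order, changing a bounded number of coefficients at a time is enough to solve $\ell_q$-regularized regression almost exactly, in any fixed dimension and without incoherence. Under soft sparsity the resulting estimators are minimax optimal, and no tuning of the $\ell_1$-penalty matches them. Natural next questions are domains with boundary, non-integer orders, and the smallest block size for which (3) holds.

## Appendix A.

### A.1. Proof of Lemma 6

Divide $X$ into cubes with side between $h/4$ and $h/2$. Each misses the sample with probability at most $e^{-\log^2m/C}$. So, with probability at least $1-1/(2m)$, the sample is $h/2$-dense and $V_0$ is $h$-dense.

Consider the Hilbert space with squared norm $\sum_\omega(1+h|\omega|)^\tau|\hat f(\omega)|^2$. Its evaluation vectors $k_x$ have squared norm $U\asymp h^{-d}$. The operator $\Sigma=\mathbb E\,k_x\otimes k_x$ has norm $\asymp1$ and trace $U$. For its empirical version $\Sigma_m$, the operator Bernstein inequality (Minsker, 2017, Section 3) gives
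$$\mathbb P\{\|\Sigma_m-\Sigma\|>t\}\lesssim Ue^{-mt^2/(CU)}\qquad\text{for }C\sqrt{U/m}\le t\le1.$$
Taking $t$ a large multiple of $1/\sqrt{\log m}$ and $f=Kw$ proves (a).

The frequencies $|\omega|\le1/h$ contribute $\lesssim\|w\|_{-\tau}^2$ to $\|w\|_h^2$. The Fourier transform of $(1+|\cdot|^2)^{-\tau/2}$ is bounded and decays exponentially. By Poisson summation, the other frequencies contribute at most a constant times
$$h^{2\tau}\sum_\omega\frac{|\hat w(\omega)|^2}{(1+h^2|\omega|^2)^{\tau/2}}\lesssim h^{2s}\iint e^{-\operatorname{dist}(t,t')/(Ch)}\,d|w|(t)\,d|w|(t')\lesssim[w]^2.$$
This is the first bound in (b). The second follows from it and (a), since $\epsilon_m\to0$.

For $w$ on $V_0$, separation gives $[w]\lesssim h^s\|w\|_2$. Testing against disjoint bumps of width $\asymp h$ and heights $w_t$ gives $h^s\|w\|_2\lesssim\|w\|_{-\tau}$. With (a) and (b), this proves (c). Part (d) follows from (5), (b) and $[w]\le h^s\|w\|_1$. ■

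### A.2. Proof of Lemma 7

Let $J$ be the Fourier multiplier $(1+|2\pi\omega|^{2\tau})^{1/2}$, and write $w=Jg$ with $g\in L^2(X)$. The symbol of $KJ-\kappa$ tends to zero. So $\|Kw\|_\rho^2$ differs from $\int\kappa^2pg^2$ by a compact quadratic form.

The operator $U=(\nabla^\tau J^{-1},J^{-1})$ is an isometry, and $\|w\|_*^2=\langle(U^*\varpi U)^{-1}g,g\rangle$. For fixed $k\in\mathbb Z^d$, the symbols of $U$ at $\omega+k$ and $\omega$ differ by $o(1)$ as $|\omega|\to\infty$. So $U$ commutes modulo compact operators with multiplication by trigonometric polynomials. By uniform approximation, the same holds for $\varpi$. Hence $U^*\varpi U-\varpi$ is compact, and so is $(U^*\varpi U)^{-1}-\kappa^2p$. Therefore $F(w)=\|Kw\|_\rho^2-\|w\|_*^2$ is a compact form on $H^{-\tau}$.

If the lemma failed, there would be unit vectors $w_n$ with $|F(w_n)|\ge1/L$ and $\|w_n\|_\flat\to0$. Since $\hat\Phi$ never vanishes, the $K_t$ span a dense subspace of $L^2$, and every weak limit point of $w_n$ is zero. Compactness gives $F(w_n)\to0$, a contradiction. ■

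### A.3. Proof of Lemma 10

We combine random shifting (Hochbaum and Maass, 1985) with the removal of small balls (Bhattiprolu and Har-Peled, 2016). Step 1 alone gives (a) and (b), which suffice for $q>0$.

*Step 1: groups.* A leaf of side $2^{-j}$ has level $j$. Cut the levels into bands of $L$ consecutive integers, with a uniformly random offset. For a band starting at level $j$, take a uniformly shifted grid of mesh $2^{L-j}$. Group the leaves of the band according to the grid cell containing their centers.

Each group has $\lesssim4^{Ld}$ leaves. Two touching leaves are separated with probability $\lesssim1/L+2^{-L}$. So some outcome satisfies (b). Split its groups into connected components, which creates no new boundary leaves.

*Step 2: classes.* Let $S_0$ consist of $S$ and the centers of the dyadic cubes of level $j_0$. Every leaf $Q$ has a point of $S_0$ within distance $CH_Q$. Fix a large integer $n$. We remove classes of leaves one at a time. At each stage, the *marks* are the points of $S_0$ in the remaining leaves, together with the centers of the remaining leaves that touch a removed one. A leaf holds at most $n_0+2$ marks.

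Every remaining leaf $Q$ has a mark within distance $CH_Q$. Indeed, follow the segment from $Q$ to its nearby point of $S_0$. Either that point is a mark, or the segment meets a remaining leaf $Q'$ that touches a removed one. In the second case $H_{Q'}\lesssim H_Q$, because a leaf at distance less than $H_{Q'}/2$ from $Q'$ touches $Q'$.

While more than $n$ marks remain, take a smallest ball $\mathsf B(x,r)$ containing at least $n$ marks. By minimality, $\mathsf B(x,Cr)$ contains $\lesssim n$ marks. Every leaf meeting $\mathsf B(x,2r)$ has side at most $6r$, since otherwise its boundedly many neighbors would hold all $n$ marks. By volume and the preceding paragraph, the remaining leaves of side $H$ that meet $\mathsf B(x,2r)$ number $\lesssim\min\{(r/H)^d,n\}$.

Let the next class consist of the remaining leaves that meet $\mathsf B(x,u)$, with $u$ uniform in $[r,2r]$. A leaf of side $H$ belongs to this class and touches a remaining leaf outside it with probability at most $H/r$. So for some $u$, the number of newly separated touching pairs is at most
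$$C\sum_{H\le6r}\frac Hr\min\{(r/H)^d,n\}\le\vartheta n,\qquad\vartheta=Cn^{-1/d}\log n,$$
where $H$ runs over dyadic numbers. Take $n$ so large that $\vartheta\le1/2$.

Each step removes at least $n$ marks and creates at most $n/2$. So there are at most $2|S_0|/n$ steps, and at most $2\vartheta|S_0|$ separated pairs in total. The leaves left at the end form the last class. Each class has $\lesssim n$ points of $S$. It has $\lesssim n$ boundary leaves, since each is either marked or in a newly separated pair. It lies within distance $C2^{-j_0}$ of $\lesssim n$ marks, so its volume is $\lesssim n2^{-j_0d}$.

*Step 3: parts.* Assign each group to one of the classes it meets. The groups assigned to a class form a part. Parts are unions of groups, so (b) persists.

Consider a leaf of a part that is either a boundary leaf of the part or outside the corresponding class. Since groups are connected, it is joined to a boundary leaf of that class by a chain of $\lesssim4^{Ld}$ touching leaves. The touching relation has bounded degree. So the bounds of Step 2 carry over to the parts, up to a factor depending only on $L$. Choosing $n$ large in terms of $L$ gives (c), and then (a). ■

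### A.4. Proof of Lemma 11

We use a thresholding argument in the manner of Donoho and Johnstone (1998). Let $\{\psi_{jk}\}$ be a periodized Daubechies basis of regularity greater than $\tau$, with the constant function included in level $0$. Put
$$\lambda_j=2^{-j\tau}(1+h2^j)^{\tau/2},\qquad\theta_{jk}=\lambda_jw(\psi_{jk}),\qquad z_{jk}=\sqrt m\,\langle\xi,K\psi_{jk}\rangle_m/\lambda_j.$$
The wavelet characterizations of $H^{-\tau}$ and $H^{-\tau/2}$ give $\|\theta\|_2\asymp\|w\|_h$, and $\sqrt m\,\langle\xi,Kw\rangle_m=\sum\theta_{jk}z_{jk}$. By Lemma 6(a) and duality, the linear map $\xi\mapsto z$ has norm $\lesssim1$ from $\mathbb R^m$ to $\ell_2$. In particular the $z_{jk}$ are uniformly sub-Gaussian.

Choose $j_1$ with $2^{j_1d}\le n<2^{(j_1+1)d}$, and let
$$W^2=\sum_{j,k}\big(|z_{jk}|-(j-j_1)_+\big)_+^2.$$
Then $\mathbb EW^2\lesssim\sum_j2^{jd}e^{-(j-j_1)_+^2/C}\lesssim n$. The function $W$ is convex and Lipschitz in $\xi$. By (16), $W\lesssim\sqrt n$ with probability at least $1-e^{-n}$. Writing $\theta_j=(\theta_{jk})_k$, we have
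$$\Big|\sum\theta_{jk}z_{jk}\Big|\le W\|\theta\|_2+\sum_{j>j_1}(j-j_1)\|\theta_j\|_1.$$
Each point lies in boundedly many wavelet supports at each level, and $h2^{j_1}\le1$. So for $j>j_1$,
$$\|\theta_j\|_q\lesssim\lambda_j2^{jd/2}\|w\|_q\lesssim n^{-s/d}\,2^{-(j-j_1)(\tau-d)/2}\|w\|_q.$$
Hölder's inequality gives $\|\theta_j\|_1\le\|\theta_j\|_q^\beta\|\theta\|_2^{1-\beta}$. Summing over $j$ completes the proof. ■

## References

A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM Journal on Optimization*, 23:1480–1509, 2013.

V. Bhattiprolu and S. Har-Peled. Separating a Voronoi diagram via local search. In *Symposium on Computational Geometry*, 2016.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48:373–392, 2012.

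X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 32:2832–2852, 2010.

X. Chen, D. Ge, Z. Wang, and Y. Ye. Complexity of unconstrained $L_2$-$L_p$ minimization. *Mathematical Programming*, 143:371–383, 2014.

V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM Journal on Computing*, 48:644–667, 2019.

A. Del Pia, S. S. Dey, and R. Weismantel. Subset selection in sparse matrices. *SIAM Journal on Optimization*, 30:1173–1190, 2020.

R. DeVore and A. Ron. Approximation using scattered shifts of a multivariate function. *Transactions of the American Mathematical Society*, 362:6205–6229, 2010.

D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26:879–921, 1998.

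Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics*, 46:3217–3245, 2018.

H. Hazimeh and R. Mazumder. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Operations Research*, 68:1517–1537, 2020.

D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.

S. Lin, J. Zeng, J. Fang, and Z. Xu. Learning rates of $\ell^q$ coefficient regularization learning with Gaussian kernel. *Neural Computation*, 26:2350–2378, 2014.

P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

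S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127:111–119, 2017.

N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44:883–895, 2010.

B. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24:227–234, 1995.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57:6976–6994, 2011.

L. Shi, X. Huang, Y. Feng, and J. A. K. Suykens. Sparse kernel regression with coefficient-based $\ell_q$-regularization. *Journal of Machine Learning Research*, 20:1–44, 2019.

J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24:481–537, 2024.

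A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

T. Wang, G. Song, and H. Zhang. Reproducing kernel (quasi-)Banach spaces with the $\ell^p$ coefficient norms. arXiv:2611.08032, 2026.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 34:581–613, 1992.

Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11:752–799, 2017.
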